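# Stochastic Approximation Beyond Small Bias: Sharp Thresholds for Lyapunov and Monotone Mean Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for stochastic approximation (SA) with a non-gradient mean field require the bias of the oracle to be small compared with the drift of a Lyapunov function. We determine when this restriction is necessary. Under the Lyapunov assumptions alone, we identify the smallest residual that can be reached with a dimension-free number of oracle calls. Below it, every randomized algorithm needs exponentially many calls in the dimension in the worst case, even with a quadratic Lyapunov function and a noiseless Lipschitz oracle. For Lipschitz monotone fields that have a root, the restriction can be removed. A fractional version of SA tolerates every relative bias $\tau<1$, whatever the conditioning, and its error floor under absolute bias can be brought arbitrarily close to the bias itself. For a noiseless oracle with relative bias $\tau$, the minimax dimension-free residual after $N$ calls is $N^{-(2/\pi)\arccos\tau}$, up to logarithmic factors.

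## I. Introduction

Stochastic approximation [1] seeks a root of a mean field $h:\mathbb R^d\to\mathbb R^d$ that is observed through an inexact oracle. In signal processing and machine learning, $h$ is often not a gradient, and compression, rounding or truncated inner computations make the oracle biased.

Dieuleveut, Fort, Moulines and Wai [2] analyze both features in a single framework; see also [3]. With $\|h\|^2$ as the merit function, they assume a Lyapunov function $V$ with $\langle\nabla V,h\rangle\le-\varrho\|h\|^2$ and $\|\nabla V\|\le c_V\|h\|$, and a squared bias of at most $\tau_0+\tau_1\|h\|^2$. Their bounds require a small-bias condition, NA2 in [2], which reads $\sqrt{\tau_1}<\varrho/c_V$ when $\tau_0=0$. For gradient fields, $\varrho/c_V=1$. For ill-conditioned non-gradient fields the ratio is close to zero.

Biased gradients have been studied extensively [4]–[7], and gradient descent is known to tolerate any relative bias below one. For monotone and nonexpansive problems with exact oracles, the optimal residual is of order $1/N$ [8]–[10]. The inexact theory is less complete. The convergence results of [11] use errors that decay along the iterations. The hybrid proximal method [12] allows a fixed relative error in the resolvent equation, but uses exact operator values. For descent–ascent and extragradient methods, the relative error tolerated in [13] shrinks with the conditioning. Recursive regularization [14], [15] handles unbiased noise almost optimally, but adds up the errors of logarithmically many stages.

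To our knowledge, two questions have remained open. Is the small-bias condition a limitation of the SA recursion, or of every algorithm? And does any method have a dimension-free guarantee on all Lipschitz monotone problems under a fixed positive relative bias? We answer both in terms of
$$
\tau(\epsilon):=\sqrt{\tau_1+\tau_0/\epsilon^2},\tag{1}
$$
the relative bias allowed at a point where $\|h\|=\epsilon$.

The **first part** (Sections II and III) presents a fractional SA recursion, examples and assumptions.

The **second part** (Section IV) gives upper bounds. For a Lipschitz monotone field with a root, the recursion of order $\alpha\in(0,1)$ reaches the residual $\epsilon$ whenever $\tau(\epsilon)<\cos(\pi\alpha/2)$. Its transient term after $T$ iterations is $T^{-\alpha}$, up to logarithms. The problem-dependent ratio $\varrho/c_V$ is thus replaced by a number that the user can take arbitrarily close to one.

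The **third part** (Section V) gives lower bounds for all randomized algorithms. Under the Lyapunov assumptions alone, exponentially many calls are necessary in the worst case once $\tau(\epsilon)>\varrho/c_V$. For monotone fields under relative bias, our exponent cannot be improved.

| Mean field | Dimension-free complexity | Obstruction in high dimension |
|---|---|---|
| Lyapunov | $\tau(\epsilon)<\varrho/c_V$ (Proposition 1) | $e^{\Omega(d)}$ calls if $\tau(\epsilon)>\varrho/c_V$ (Theorem 2) |
| Lipschitz monotone, with a root | $\tau(\epsilon)<1$ (Corollary 1) | no algorithm if $\tau(\epsilon)>1$ (Remark 1) |

Several tools are borrowed. The weights of the recursion come from discretized fractional calculus [16]. Related power-law memories are used in [17] to accelerate quadratic minimization. Lemma 1 uses a multiplier of Zames–Falb type [18] with exponential weights [19]. We take it symmetric, since general multipliers of this type require a gradient [20]. Theorem 2 adapts the hidden-path construction for Brouwer fixed points [21], [22]. Theorem 3 follows the polynomial method of [23], [24], and treats randomization by a Krylov reduction in the spirit of [25].

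**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $x\vee y$ for the maximum, and $x_+:=x\vee0$. Complex powers use the principal branch. We set $a_\alpha:=\cos(\pi\alpha/2)$. For $q\in(0,1)$ and a sequence $v=(v_1,\dots,v_T)$,
$$
|v|_q^2:=\frac{\sum_{k=1}^Tq^{-k}\|v_k\|^2}{\sum_{k=1}^Tq^{-k}} .
$$

## II. Fractional Stochastic Approximation Scheme

### A. The recursion

Let $H_{k+1}$ be the answer of the oracle at $w_k$, or the average of a mini-batch of such answers. Plain SA is
$$
w_{k+1}=w_k+\gamma H_{k+1}.\tag{2}
$$
For $\alpha\in(0,1)$, define $(p_n)_{n\ge1}$ by $(1-z)^\alpha=1-\sum_{n\ge1}p_nz^n$. Thus $p_1=\alpha$ and $p_{n+1}=p_n(n-\alpha)/(n+1)$. These numbers are positive and sum to one.

> **Fractional SA recursion.** Given $w_0$, an order $\alpha\in(0,1)$, a forgetting factor $q\in[1/2,1)$ and a step size $\gamma>0$, set
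> $$
> w_{k+1}=w_0+\sum_{n=1}^{k}p_nq^n\,(w_{k+1-n}-w_0)+\gamma H_{k+1},\qquad k\ge0.\tag{3}
> $$

Each step starts from a convex combination of the past iterates. The limiting case $\alpha=q=1$ is (2). A direct implementation stores the whole trajectory; throughout, complexity means the number of oracle calls.

### B. Motivating examples

*1) Inexact fixed-point iterations.* Let $h=\Psi-\mathrm{Id}$, where $\Psi$ is a $\lambda$-contraction in a Euclidean norm. The projected Bellman operator of policy evaluation is one example, in the norm weighted by the stationary distribution [26].

Plain SA is fragile on such problems. Identify $\mathbb R^2$ with $\mathbb C$ and take $\Psi(w)=\lambda(\lambda+i\sqrt{1-\lambda^2})w$. Then
$$
h(w)=-(1-\lambda^2)w+i\lambda\sqrt{1-\lambda^2}\,w,\qquad \|h(w)\|=\sqrt{1-\lambda^2}\,\|w\|.
$$
An oracle that drops the first term has relative bias $\sqrt{1-\lambda^2}$, and (2) then never decreases $\|w_k\|$. An oracle that adds $\delta w/\|w\|$ has absolute bias $\delta$. For $\gamma\le1$, it keeps $\|h(w_k)\|\ge\delta/\sqrt{1-\lambda^2}$ if this holds initially. As $\lambda\to1$, the tolerated relative bias vanishes and the absolute bias is amplified without bound.

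*2) Compressed min–max dynamics.* For a smooth convex–concave function $f$ with a saddle point, let $h=(-\nabla_xf,\nabla_yf)$. The learner sees only the $k$ coordinates of $h$ that are largest in magnitude. It does not see the discarded part, so it cannot use error feedback.

## III. Assumptions

### A. Assumptions on the oracle and the mean field

The first two assumptions are those of [2], with merit function $\|h\|^2$ and $c_V<\infty$.

**H1.** Let $\mathcal F$ denote the past at the time of a call at $w$. The answer $H$ satisfies, almost surely,
$$
\|\mathbb E[H|\mathcal F]-h(w)\|^2\le\tau_0+\tau_1\|h(w)\|^2,\qquad
\mathbb E\big[\|H-\mathbb E[H|\mathcal F]\|^2\,\big|\,\mathcal F\big]\le\sigma_0^2+\sigma_1^2\|h(w)\|^2 .
$$

**H2.** There are $\varrho,c_V>0$ and a function $V$, bounded below and with $L_V$-Lipschitz gradient, such that $\langle\nabla V,h\rangle\le-\varrho\|h\|^2$ and $\|\nabla V\|\le c_V\|h\|$.

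The third assumption is an alternative to H2. We call such a field monotone, although with our sign convention the monotone operator is $-h$.

**H3.** The field $h$ is $L$-Lipschitz and has a root $w_\star$. For some $\mu\ge0$ and all $w,w'$,
$$
\langle h(w)-h(w'),w-w'\rangle\le-\mu\|w-w'\|^2 .
$$

### B. Verifying the assumptions for the examples

The first example satisfies H3 with $L=1+\lambda$ and $\mu=1-\lambda$. The case $\lambda=1$ is included when $\Psi$ has a fixed point. The second satisfies H3 with $\mu=0$, and H1 with $\tau_1=1-k/d$ and all other constants zero.

## IV. Non-asymptotic Convergence Bounds

### A. Lyapunov fields

We begin with a small refinement of [2, Theorem 1]. Section V shows that its error floor is exact.

**Proposition 1.** *Assume H1 and H2, set $a:=\varrho/c_V$, and suppose $\tau_1<a^2$. For deterministic $w_0$ and $\gamma=T^{-1/2}$, the iterates of (2) satisfy*
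$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|h(w_k)\|^2\le\frac{\tau_0}{a^2-\tau_1}+O(T^{-1/2})\qquad(T\to\infty).
$$
*The remainder depends only on $V(w_0)-\inf V$ and on the constants in H1 and H2.*

*Proof.* Let $b$ be the conditional bias. Young's inequality gives $c_V\|h\|\|b\|\le\frac{\varrho}{2a^2}(a^2\|h\|^2+\|b\|^2)$, so
$$
\langle\nabla V,h+b\rangle\le-\frac{\varrho}{2a^2}\big\{(a^2-\tau_1)\|h\|^2-\tau_0\big\}.
$$
Moreover $\mathbb E[\|H\|^2|\mathcal F]\le\eta_0+\eta_1\|h\|^2$, with $\eta_0:=\sigma_0^2+2\tau_0$ and $\eta_1:=\sigma_1^2+2+2\tau_1$. Let $M$ be the average in the statement. Summing the smoothness inequality for $V$ yields
$$
\Big(a^2-\tau_1-\frac{a^2\gamma L_V\eta_1}{\varrho}\Big)M\le\tau_0+\frac{a^2}{\varrho}\Big(\frac{2(V(w_0)-\inf V)}{\gamma T}+\gamma L_V\eta_0\Big).\qquad\blacksquare
$$

Hence plain SA reaches every residual $\epsilon$ with $\tau(\epsilon)<\varrho/c_V$.

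### B. Monotone fields

In place of a one-step descent inequality, we use monotonicity between all pairs of iterates. The constant in the resulting inequality depends only on $\alpha$.

**Lemma 1 (Gain inequality).** *Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $F(0)=0$ and $\langle F(y)-F(y'),y-y'\rangle\le0$ for all $y,y'$. Suppose that*
$$
y_k-\sum_{n=1}^{k-1}p_nq^ny_{k-n}=\gamma\{F(y_k)+u_k\},\qquad1\le k\le T.\tag{4}
$$
*Then the sequence $f_k:=F(y_k)$ satisfies $a_\alpha|f|_q\le|u|_q$.*

*Proof.* Set $\theta:=\sqrt q$. Let $\ell^2$ be the space of square-summable $\mathbb R^d$-valued sequences on $\mathbb Z$, and $\ell^2_+$ the subspace of those vanishing for $k\le0$. A symbol $\sum_nm_nz^n$ defines the convolution $x\mapsto(\sum_nm_nx_{k-n})_k$. Let $K$ and $M$ have symbols
$$
K(z):=(1-\theta z)^\alpha,\qquad M(z):=(1-\theta z)^{\alpha/2}(1-\theta/z)^{\alpha/2}.
$$
On the unit circle, $M=|K|$ and $|\arg K|\le\pi\alpha/2$. By Parseval's identity, $U:=MK^{-1}$ is an isometry of $\ell^2$, and
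$$
\langle Ux,x\rangle\ge a_\alpha\|x\|^2,\qquad\langle Kx,x\rangle\ge a_\alpha(1-\theta)^\alpha\|x\|^2.\tag{5}
$$

*Step 1: continuation beyond time $T$.* Define $\Phi(x)_k:=\theta^{-k}F(\theta^kx_k)$. Let $\tilde u_k:=\theta^{-k}u_k$ for $1\le k\le T$, and $\tilde u_k:=0$ otherwise. The map $K-\gamma\Phi$ sends $\ell_+^2$ to itself. It is Lipschitz and, by (5), strongly monotone, so it is a bijection of $\ell^2_+$. Let $x\in\ell^2_+$ solve
$$
Kx=\gamma\{\Phi(x)+\tilde u\}.\tag{6}
$$
Multiplying coordinate $k$ by $\theta^k$ shows that $(\theta^kx_k)$ satisfies (4). Since $y\mapsto y-\gamma F(y)$ is injective, induction gives $\theta^kx_k=y_k$ for $k\le T$. For $k>T$, define $y_k:=\theta^kx_k$ and $f_k:=F(y_k)$.

*Step 2: $\langle Mx,\Phi(x)\rangle\le0$.* Write $M(z)=\sum_nm_nz^n$, with $m_n=m_{-n}$. We have
$$
M(e^{it})=(1+\theta^2)^{\alpha/2}\Big(1-\frac{2\theta}{1+\theta^2}\cos t\Big)^{\alpha/2}.
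$$
In the binomial expansion, every positive power of $\cos t$ has a negative coefficient. These powers have nonnegative Fourier coefficients, so $m_n\le0$ for $n\ne0$. The Laurent series of $M$ converges absolutely for $\theta\le|z|\le1/\theta$, and $M(1/\theta)=0$.

The symmetric matrix $A_{jk}:=m_{k-j}\theta^{-j-k}$ therefore has nonpositive off-diagonal entries and zero row sums over $\mathbb Z$. Its restriction to $\{1,\dots,n\}^2$ has row sums $r_j\ge0$. Consequently,
$$
\sum_{j,k=1}^nA_{jk}\langle y_j,f_k\rangle=\sum_{j=1}^nr_j\langle y_j,f_j\rangle+\sum_{1\le j<k\le n}|A_{jk}|\,\langle y_j-y_k,f_j-f_k\rangle\le0 .
$$
Since $x,\Phi(x)\in\ell^2_+$ and $M$ is bounded, the left side tends to $\langle Mx,\Phi(x)\rangle$ as $n\to\infty$.

*Step 3: conclusion.* Apply $U$ to (6) and take the scalar product with $\Phi(x)$. By Step 2 and (5),
$$
0\ge\langle U(\Phi(x)+\tilde u),\Phi(x)\rangle\ge a_\alpha\|\Phi(x)\|^2-\|\tilde u\|\,\|\Phi(x)\| .
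$$
Thus $a_\alpha\|\Phi(x)\|\le\|\tilde u\|$. Dropping the coordinates $k>T$ and normalizing proves the claim. $\blacksquare$

The lemma concerns an implicit recursion. We now treat the explicit step in (3) as an additional small relative error.

> **Theorem 1.** *Assume H3. Let $H_1,\dots,H_T$ be arbitrary vectors and let $(w_k)$ be given by (3). Set $h_k:=h(w_{k-1})$ and $b_k:=H_k-h_k$. Then*
> $$
> (a_\alpha-6\gamma L)\,|h|_q\le(1+6\gamma L)\,|b|_q+\frac{(1-q)^\alpha+q^{T/2}}{\gamma}\,\|w_0-w_\star\|.\tag{7}
> $$

*Proof.* Set $\nu:=(1-q)^\alpha$ and $D:=\|w_0-w_\star\|$. By strong monotonicity, the equation $\gamma h(w^\circ)=\nu(w^\circ-w_0)$ has a unique solution. H3 gives $\langle w^\circ-w_0,w^\circ-w_\star\rangle\le0$. Hence
$$
\|w^\circ-w_0\|\le D,\qquad\|h(w^\circ)\|\le\nu D/\gamma .
$$

Put $y_k:=w_k-w^\circ$, $F(y):=h(w^\circ+y)-h(w^\circ)$ and $e_k:=h(w_{k-1})-h(w_k)$. We have
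$$
1-\sum_{n=1}^{k-1}p_nq^n=\nu+t_k,\qquad t_k:=\sum_{n\ge k}p_nq^n\in[0,q^k].
$$
Therefore (3) is exactly (4) with $u_k:=b_k+e_k-t_k(w^\circ-w_0)/\gamma$. Also,
$$
|t|_q^2\le\frac{\sum_{k=1}^Tq^k}{\sum_{k=1}^Tq^{-k}}=q^{T+1}.
$$
Since $h_k=F(y_k)+e_k+h(w^\circ)$, Lemma 1 gives
$$
a_\alpha|h|_q\le|b|_q+2|e|_q+(\nu+q^{T/2})D/\gamma.\tag{8}
$$

It remains to bound $|e|_q$. Extend $(H_k)$ by zero outside $\{1,\dots,T\}$. By (3), the increments $w_k-w_{k-1}$ are obtained from $(H_k)$ through the symbol $\gamma(1-z)(1-qz)^{-\alpha}$. After both sequences are weighted by $\theta^{-k}$, where $\theta=\sqrt q$, the symbol becomes $\gamma(1-z/\theta)(1-\theta z)^{-\alpha}$. On the unit circle its modulus is $\gamma|1-\theta z|^{1-\alpha}/\theta\le3\gamma$. Hence
$$
|e|_q\le3\gamma L|H|_q\le3\gamma L(|h|_q+|b|_q).
$$
Inserting this in (8) proves (7). $\blacksquare$

Inequality (7) holds along every trajectory, so the errors may be dependent or adversarial.

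**Random stopping.** Let $R$ be independent of the trajectory, with $\mathbb P(R=k)\propto q^{-k}$ on $\{0,\dots,T-1\}$. Then $\mathbb E\|h(w_R)\|^2=\mathbb E|h|_q^2$.

**Corollary 1.** *Assume H1, H3 and $\mathbb E\|w_0-w_\star\|^2\le D^2$. Let $\epsilon>0$ and $\alpha\in(0,1)$ satisfy $\eta:=a_\alpha-\tau(\epsilon)>0$. For $T\ge9$, run (3) with mini-batches of size $m$, where*
$$
\gamma=\frac{\eta}{48L},\qquad q=1-\frac{2\ln T}{T},\qquad m\ge1\vee\frac{16(\sigma_1^2+\sigma_0^2/\epsilon^2)}{\eta^2}.
$$
*Then*
$$
\big(\mathbb E\|h(w_R)\|^2\big)^{1/2}\le\epsilon\vee\frac{192LD}{\eta^2}\Big(\frac{2\ln T}{T}\Big)^{\alpha}.\tag{9}
$$

*Proof.* Let $r$ be the left side, which is finite by induction on the iterations. Suppose $r>\epsilon$. Split $b_k$ into an average of conditional biases and an average of martingale increments. H1 and Minkowski's inequality give
$$
(\mathbb E|b|_q^2)^{1/2}\le\sqrt{\tau_0+\tau_1r^2}+\sqrt{(\sigma_0^2+\sigma_1^2r^2)/m}\le(\tau(\epsilon)+\eta/4)\,r .
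$$
Take $L^2$ norms in (7). We have $\tau(\epsilon)+\eta/4\le1$, $12\gamma L=\eta/4$ and $q^{T/2}\le1/T\le(1-q)^\alpha$. It follows that $\eta r/2\le2(1-q)^\alpha D/\gamma$, which is (9). $\blacksquare$

Since $a_\alpha\to1$ as $\alpha\to0$, every residual above $\sqrt{\tau_0/(1-\tau_1)}$ can be reached when $\tau_1<1$.

**Choice of the order.** The best exponent in (9) is obtained by letting the margin $\eta$ vanish slowly.

**Corollary 2.** *Assume H1, H3, $\mathbb E\|w_0-w_\star\|^2\le D^2$ and $\tau(\epsilon)<1$. Set $\alpha_\star:=\frac2\pi\arccos\tau(\epsilon)$. For $T\ge9\vee e^{2/\alpha_\star}$, the parameters of Corollary 1 with $\alpha=\alpha_\star-1/\ln T$ give*
$$
\big(\mathbb E\|h(w_R)\|^2\big)^{1/2}\le\epsilon\vee\frac{2000\,LD\ln^3T}{\alpha_\star^2\,T^{\alpha_\star}}.\tag{10}
$$
*If $\tau_0=\sigma_0=0$, this holds with $\epsilon=0$ and $\alpha_\star=\frac2\pi\arccos\sqrt{\tau_1}$.*

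*Proof.* We have $\alpha\ge\alpha_\star/2$, so $\eta\ge\frac\pi2\sin(\frac{\pi\alpha}2)/\ln T\ge3\alpha_\star/(4\ln T)$. Moreover $(2\ln T/T)^\alpha\le2e\,T^{-\alpha_\star}\ln T$. Insert both bounds in (9). When $\tau_0=\sigma_0=0$, no parameter depends on $\epsilon$, and we may let $\epsilon\to0$. $\blacksquare$

**Faster rate.** For strongly monotone fields, restarts give linear convergence and leave the floor unchanged.

**Corollary 3.** *In the setting of Corollary 2, suppose $\mu>0$ and put $\kappa:=L/\mu$. There is an epoch length $T=O\big((\kappa\ln^3(2\kappa))^{1/\alpha_\star}\big)$, with a constant depending only on $\alpha_\star$, such that the following holds. If each epoch starts from the output of the previous one, the output $w^{(s)}$ of epoch $s$ satisfies*
$$
\big(\mathbb E\|h(w^{(s)})\|^2\big)^{1/2}\le\epsilon\vee2^{-s}\big(\mathbb E\|h(w_0)\|^2\big)^{1/2}.
$$

*Proof.* Choose $T$ so that $2000\kappa\ln^3T\le\alpha_\star^2T^{\alpha_\star}/2$. Apply (10) to each epoch, using $\|w-w_\star\|\le\|h(w)\|/\mu$. $\blacksquare$

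### C. Application to the examples

Consider a $\lambda$-contraction with a noiseless oracle, and omit logarithmic factors. Under relative bias $1/2$, the bound of Corollary 3 is halved every $(1-\lambda)^{-3/2}$ calls. Under absolute bias $\delta$, the root-mean-square residual reaches $2\delta$ with the same exponent. In Section II-B, plain SA failed at relative bias $\sqrt{1-\lambda^2}$ and stalled at $\delta/\sqrt{1-\lambda^2}$.

For compressed min–max dynamics, Corollary 2 gives the exponent $\frac2\pi\arcsin\sqrt{k/d}$, without strong monotonicity.

## V. Lower Bounds

An algorithm chooses its queries and its output $\hat w$ as measurable functions of the earlier answers and of a private random seed. It knows all the constants. The oracles below are deterministic, $H=g(w)$, so $\sigma_0=\sigma_1=0$. We use the standard bound
$$
\mathbb P(|\langle x,v\rangle|>t\|x\|)\le2e^{-dt^2/2}\tag{11}
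$$
for fixed $x$ and $v$ uniform on the unit sphere.

### A. Lyapunov fields

> **Theorem 2.** *Let $a\in(0,1)$ and $\tau(\epsilon)>a$. There are $c,L,d_0>0$, depending only on $a$ and $\tau(\epsilon)$, with the following property. For every $d\ge d_0$ and every algorithm making at most $e^{cd}$ calls, there are $L$-Lipschitz maps $h,g$ on $\mathbb R^d$ and a point $w_\star$ with $\|w_\star\|\le2\epsilon$ such that:*
>
> *a) the oracle $g$ satisfies H1;*
>
> *b) H2 holds with $V(w)=\frac12\|w-w_\star\|^2$ and $\varrho/c_V\ge a$;*
>
> *c) $\mathbb P(\|h(\hat w)\|\le\epsilon)\le e^{-cd}$.*

The bias will erase the component of $h$ along $w_\star$. What remains is a continuous field pointing inward at infinity, so it must vanish somewhere. We hide its zeros at the end of a long path.

Set $\beta:=1/100$. Given unit vectors $v_1,\dots,v_n$ and $v_0:=0$, let $\Gamma:[0,n]\to\mathbb R^d$ be the piecewise affine path with $\Gamma(j)=v_j$. Let $r(y)$ be the distance from $y$ to this path. For $r(y)<5\beta$, define
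$$
\bar t(y):=\frac{\int_0^nt\,(5\beta-\|y-\Gamma(t)\|)_+\,dt}{\int_0^n(5\beta-\|y-\Gamma(t)\|)_+\,dt}.
$$
Let $\varphi$ equal $1$ on $[0,\beta]$ and $-1$ on $[2\beta,\infty)$. Let $\psi$ equal $1$ on $[0,2\beta]$ and $0$ on $[3\beta,\infty)$. Both are affine in between. Set
$$
P(y):=\psi(r(y))\,\Gamma\big(\bar t(y)+4\varphi(r(y))\big),
$$
where the argument of $\Gamma$ is clipped to $[0,n]$, and $P(y):=0$ if $r(y)\ge3\beta$. Let $P_k$ be the same map built from $v_1,\dots,v_{5k}$ only.

**Lemma 2.** *Suppose $|\langle v_i,v_j\rangle|\le\beta$ for $i\ne j$. Then $P$ is Lipschitz with an absolute constant and vanishes for $\|y\|\ge2$. If $5k\le n$ and $|\langle y,v_j\rangle|\le\|y\|/8$ for all $j\ge5k-4$, then $P(y)=P_k(y)$ and $\|P(y)-y\|>\beta$.*

The proof is in Appendix A.

*Proof of Theorem 2.* Fix $A$ with $a<A<\min\{\tau(\epsilon),1\}$, and put $\phi:=\arccos A$. Let $\zeta\in(0,\beta]$ be a small constant and let $u$ be a unit vector. We first work with the root at $u$, and rescale afterwards.

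*Step 1: construction.* Assume the hypothesis of Lemma 2. Define
$$
F(w):=\zeta P(w/\zeta)-w,\qquad f(w):=\frac{F(w)}{\|F(w)\|\vee(\beta\zeta/2)} .
$$
Thus $\|f\|\le1$, and $f(w)=-w/\|w\|$ for $\|w\|\ge2\zeta$. Let $\chi_1$ increase affinely from $0$ to $1$ on $[1/2,1]$, and let $\chi_2$ decrease affinely from $1$ to $0$ on $[1,2]$. Both are constant on either side of these intervals. Set
$$
\chi:=\chi_1\Big(\frac{\|F\|}{\beta\zeta}\Big)\chi_2\Big(\frac{|\langle f,u\rangle|}{\zeta}\Big),\qquad s:=\sqrt{\sin^2(\phi\chi)+\|w\|^2},
$$
$$
h:=\cos(\phi\chi)\,u+sf,\qquad g:=h-A\chi u .
$$
The functions $f,\chi,s$ are Lipschitz with constants depending only on $\zeta$. Moreover $s\le1+\|w\|$, and the local Lipschitz constant of $f$ is $1/\|w\|$ for $\|w\|>2\zeta$. Hence $h$ and $g$ are $L$-Lipschitz, with $L$ depending only on $\zeta$. Where $\chi=1$,
$$
g(w)=\sqrt{1-A^2+\|w\|^2}\;f(w),\tag{12}
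$$
and this expression does not involve $u$.

*Step 2: the assumptions.* We claim that, with absolute implied constants,
$$
\|h(w)\|=(1+O(\zeta))\|u-w\|,\qquad\langle u-w,h(w)\rangle\ge(A-O(\zeta))\|u-w\|^2.\tag{13}
$$
If $\chi=0$ and $\|w\|\ge2\zeta$, then $h=u-w$. If $\chi=0$ and $\|w\|<2\zeta$, both $h$ and $u-w$ are within $2\zeta$ of $u$. In both cases (13) holds.

If $\chi>0$, then $\|f\|=1$ and $|\langle f,u\rangle|\le2\zeta$. Put $Q:=1+\|w\|^2$. Considering $\|w\|\ge2\zeta$ and $\|w\|<2\zeta$ separately gives $|\langle u,w\rangle|\le2\zeta Q$ and $-s\langle w,f\rangle\ge\|w\|^2-3\zeta Q$. It follows that
$$
\big|\|h\|^2-Q\big|\le2\zeta Q,\qquad\big|\|u-w\|^2-Q\big|\le4\zeta Q,
$$
$$
\langle u-w,h\rangle\ge A+\|w\|^2-7\zeta Q\ge(A-7\zeta)Q .
$$
This proves (13), which gives b) for small $\zeta$.

Now replace $h$ by $\ell h(\cdot/\ell)$ and $g$ by $\ell g(\cdot/\ell)$, with $\ell:=\epsilon/(1-3\zeta)$. The root becomes $w_\star=\ell u$, while b) and the Lipschitz constants are unchanged. Where $\chi=0$ there is no bias. Where $\chi>0$, we have $\|h\|>\epsilon$ and $\|g-h\|\le A\ell\le\tau(\epsilon)\epsilon$ for small $\zeta$. At such points $\|g-h\|^2\le\tau_0+\tau_1\epsilon^2\le\tau_0+\tau_1\|h\|^2$, which proves a).

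*Step 3: hardness.* Return to unit scale. Suppose the algorithm makes $N\le e^{cd}$ calls, and set $n:=5(N+1)$. Draw $u,v_1,\dots,v_n$ independently and uniformly on the sphere. Let $f_k$ be defined as $f$, with $P_k$ in place of $P$.

Consider the auxiliary run in which call $k$ is answered by (12) with $f_k$ in place of $f$. Denote its queries by $w_1,\dots,w_N$ and its output by $w_{N+1}$. Then $w_k$ is independent of $(v_j)_{j\ge5k-4}$, and $f_k(w_k)$ is independent of $u$. By (11), outside an event of probability $2n^2e^{-d\zeta^2/2}$, the following hold for all $k\le N+1$:

- $|\langle v_i,v_j\rangle|\le\beta$ for $i\ne j$;
- $|\langle w_k,v_j\rangle|\le\|w_k\|/8$ for $j\ge5k-4$;
- $|\langle f_k(w_k),u\rangle|\le\zeta$.

Lemma 2 then gives $f(w_k)=f_k(w_k)$ and $\chi(w_k)=1$ for every $k$. By induction, the auxiliary run coincides with the run on $g$. Its output has residual above $\epsilon$ after rescaling.

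Take $c:=\zeta^2/8$, so that the exceptional probability is at most $200e^{-2cd}$. Conditioning on the first property and averaging over $(u,v_1,\dots,v_n)$ yields a valid instance satisfying c) for $d\ge d_0$. $\blacksquare$

By (13), the hard field satisfies the monotonicity inequality of H3 whenever one of the two points is the root. Monotonicity between other pairs of points is therefore essential in Theorem 1.

### B. Monotone fields

**Remark 1.** The threshold $\tau(\epsilon)=1$ cannot be passed. If $\tau(\epsilon)>1$, choose $\epsilon'>\epsilon$ with $\tau(\epsilon')\ge1$. Let $h(w)$ be the projection of $w_\star-w$ onto the centered ball of radius $\epsilon'$. This field satisfies H3, and the oracle $g\equiv0$ satisfies H1. If $w_\star$ is uniform on the sphere of radius $2\epsilon$, then (11) bounds the success probability by $2e^{-3d/8}$, whatever the number of calls.

We finally show that the exponents in Corollaries 2 and 3 are optimal under relative bias.

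> **Theorem 3.** *Let $\tau\in[0,1)$, $\alpha_\star:=\frac2\pi\arccos\tau$, $0<\mu\le(1-\tau)/2$ and $N\ge1$. There is a dimension $d=O(N^3)$ with the following property. For every algorithm making $N$ calls, there are affine maps $h,g$ on $\mathbb R^d$ such that $\mathrm{Id}+h$ is a $(1-\mu)$-contraction, $h(0)\ne0$, $\|g-h\|\le\tau\|h\|$ everywhere and, with probability at least $1/2$,*
> $$
> \|h(\hat w)\|\ge\frac{1-\tau}{4}\exp\Big\{-4(N+1)\Big(\frac{\mu}{1-\tau}\Big)^{1/\alpha_\star}\Big\}\,\|h(0)\|.\tag{14}
> $$

The bias can rotate the spectrum of the field by $\arcsin\tau$ past the imaginary axis. The next lemma, proved in Appendix B, quantifies the effect. Let $\Lambda$ denote the exponential factor in (14).

**Lemma 3.** *There are $n\le4N+10$, real $n\times n$ matrices $A,S$ and a unit vector $b$ such that:*

- *$\|I-S\|\le1-\mu$;*
- *$\|(A-S)x\|\le\tau\|Sx\|$ for all $x$;*
- *$\|\pi(A)b\|\ge\Lambda$ for every real polynomial $\pi$ of degree at most $N+1$ with $\pi(0)=1$.*

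*Proof of Theorem 3.* Let $J:=3n(N+1)$. Identify $\mathbb R^d$ with the $n\times J$ matrices under the Frobenius norm, on which $A$ and $S$ act by left multiplication. Put $B:=be_1^\top$. The matrix $A$ is invertible because $S$ is and $\tau<1$. For a Haar-distributed orthogonal map $O$ of $\mathbb R^d$, define
$$
h(w):=OS(A^{-1}B-O^\top w),\qquad g(w):=O(B-AO^\top w).
$$
These maps have the stated deterministic properties.

Fix the seed of the algorithm and reveal $OB$ to it. Let $X_k$ be the image of query $k$ under $O^\top$, and let $X_{N+1}:=O^\top\hat w$. We sample $O$ gradually. After $k$ calls it has been specified on
$$
\mathcal K_k:=\mathrm{span}\{B,X_1,AX_1,\dots,X_k,AX_k\}.
$$
By Haar invariance, its restriction to $\mathcal K_k^\perp$ is conditionally a uniform isometry onto $(O\mathcal K_k)^\perp$. The component of $X_{k+1}$ in $\mathcal K_k^\perp$, if nonzero, thus has a uniform direction. We generate this direction by projecting a fresh standard Gaussian matrix $G_{k+1}$ onto $\mathcal K_k^\perp$. Hence $X_{k+1}\in\mathcal K_k+\mathbb RG_{k+1}$.

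By induction, $B-AX_{N+1}=\pi(A)B+Y$, where $\pi$ is as in Lemma 3 and $Y$ is a linear combination of matrices $A^jG_i$. The rows of $Y$ lie in the span $\mathcal R$ of the rows of $G_1,\dots,G_{N+1}$. This is a uniform subspace of $\mathbb R^J$ of dimension $J/3$. Let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$. Multiplying on the right by $\Pi$ removes $Y$, so
$$
\|g(\hat w)\|\ge\|\pi(A)b\|\,\|\Pi e_1\|\ge\Lambda\|\Pi e_1\| .
$$
Since $\mathbb E[1-\|\Pi e_1\|^2]=1/3$, Markov's inequality gives $\|\Pi e_1\|\ge1/2$ with probability at least $5/9$. Finally, $\|h(\hat w)\|\ge\|g(\hat w)\|/2$ and $1=\|g(0)\|\ge(1-\tau)\|h(0)\|$. Averaging over the seed yields a fixed $O$ for which (14) holds with probability at least $1/2$. $\blacksquare$

**The minimax rate.** Take $\mu=(1-\tau)(N+1)^{-\alpha_\star}/2$ in (14), use $\|h(0)\|\ge\mu\|w_\star\|$, and rescale the field, which is $2$-Lipschitz. For any $L,D>0$ we obtain an instance of H3 with $\|w_0-w_\star\|=D$ on which
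$$
\|h(\hat w)\|\ge\frac{(1-\tau)^2}{120}\,\frac{LD}{(N+1)^{\alpha_\star}}
$$
with probability at least $1/2$. Together with Corollary 2, this shows that the minimax dimension-free root-mean-square residual, for a noiseless oracle with fixed relative bias $\tau<1$, is
$$
LD\,N^{-(2/\pi)\arccos\tau},
$$
up to a factor $\ln^3N$ and constants depending on $\tau$. Likewise, (14) shows that the power $\kappa^{1/\alpha_\star}$ in Corollary 3 is optimal under relative bias.

## VI. Conclusions

Under the Lyapunov assumptions alone, plain SA already has the best worst-case bias tolerance among algorithms of subexponential complexity, and its threshold is $\tau(\epsilon)=\varrho/c_V$. For Lipschitz monotone fields with a root, fractional SA moves the threshold to $\tau(\epsilon)=1$, as for gradients. Under relative bias the price is a smaller convergence exponent, which we have determined exactly.

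We have not treated equality in the thresholds or closed the logarithmic gap. We also do not know whether the exponent in (10) is optimal under purely absolute bias, and we make no optimality claim for the dependence on $\sigma_0$.

## Appendix

### A. Proof of Lemma 2

Write $\Gamma(t)=\sum_j(1-|t-j|)_+v_j$. The path lies in the unit ball, so $P(y)=0$ for $\|y\|\ge2$. We use two geometric facts.

(i) If $j\ge1$ is an integer nearest to $t$, then $\langle\Gamma(t),v_j\rangle\ge1/2-\beta$.

(ii) If $t'\ge t+1$, then $\|\Gamma(t')-\Gamma(t)\|>0.3$. Indeed, write $t'=j+x$ with $j\ge1$ an integer and $x\in[0,1)$. In $\Gamma(t')-\Gamma(t)$, the coefficient of $v_j$ is at least $1-2x$ and that of $v_{j+1}$ is $x$. One of them is at least $1/3$, and the scalar product with the corresponding vector is at least $1/3-2\beta$.

Let $I(y):=\{t:\|y-\Gamma(t)\|<5\beta\}$. By (ii), this set has diameter at most one. Its convex hull contains $\bar t(y)$.

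*Lipschitz continuity.* Suppose $r(y),r(y')<4\beta$ and $\|y-y'\|\le\beta$. By (ii), $I(y)\cup I(y')$ lies in an interval $[t_0,t_0+1]$. In the ratio defining $\bar t-t_0$, the numerator and the denominator therefore change by at most $\|y-y'\|$ between $y$ and $y'$. The ratio lies in $[0,1]$. Since $\Gamma$ is $2$-Lipschitz, the denominator is at least $\beta^2/8$. Thus $\bar t$, and hence $P$, is locally Lipschitz on $\{r<4\beta\}$ with an absolute constant. As $P$ vanishes on $\{r\ge3\beta\}$, it is globally Lipschitz.

*Approximate fixed points.* We show that $\|P(y)-y\|\le\beta$ implies $r(y)\le\beta$ and $\bar t(y)\ge n-1$.

Suppose first that $P(y)$ is not on the path. Then $2\beta<r(y)<3\beta$ and $P(y)=\psi(r(y))\Gamma(\bar t-4)$ with $\bar t-4>1$, because the segment $[0,v_1]$ belongs to the path. Let $\Gamma(t)$ be a point nearest to $y$, and $j$ an integer nearest to $t$. Then $j\ge\bar t-3/2$, so $\langle P(y),v_j\rangle\le\beta$. By (i), $\|P(y)-\Gamma(t)\|\ge1/2-2\beta$. This contradicts $\|P(y)-\Gamma(t)\|\le4\beta$.

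Hence $P(y)$ is on the path, and $r(y)\le\beta$. It follows that $P(y)=\Gamma(t')$ with $t'=\min\{\bar t+4,n\}$. Since $t'\in I(y)$, we have $t'\le\bar t+1$, which forces $\bar t\ge n-1$.

*Locality.* Let $y$ be as in the lemma. If $I(y)$ is empty, then $P(y)=P_k(y)=0$ and $\|y\|\ge5\beta$. Otherwise $\|y\|<2$, so $|\langle y,v_j\rangle|\le1/4$ for $j\ge5k-4$. If $t\in I(y)$ and $j\ge1$ is an integer nearest to $t$, then (i) gives $\langle y,v_j\rangle\ge1/2-6\beta>1/4$. Therefore $I(y)\subset[0,5k-9/2]$.

Truncating the path at time $5k$ thus changes neither $r(y)$ nor $\bar t(y)$, and $\bar t(y)+4<5k$. Hence $P(y)=P_k(y)$. Finally $\bar t(y)<n-1$, so $\|P(y)-y\|>\beta$. $\blacksquare$

### B. Proof of Lemma 3

Put $C:=1/(1-\tau)$. On the closed unit disc, define
$$
Z(\omega):=C-C\Big(\frac{1+\omega}{1-\omega}\Big)^{\alpha_\star},\qquad\hat a(\omega):=\frac1{Z(\omega)},\qquad\hat a(1):=0 .
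$$
For $|\omega|=1$ with $\omega\ne1$, the ratio $(1+\omega)/(1-\omega)$ is purely imaginary. Thus $Z=C-\xi$ with $\operatorname{Re}\xi=\tau|\xi|$, and
$$
\operatorname{Re}Z+\tau|Z|\ge C-\tau|\xi|+\tau(|\xi|-C)=1.\tag{15}
$$
In particular, $Z$ has no zero on the circle. Its only zero in the disc is a simple one at the origin. Hence $\omega\hat a(\omega)$ is holomorphic in the disc and continuous on its closure.

On the circle, put $\hat s:=1/(Z+\tau|Z|)$ and $\hat s(1):=0$. By (15), $|\hat s-1/2|\le1/2$. Since $\mu\le1/2$,
$$
|1-\mu-\hat s|\le1-\mu,\qquad|\hat a-\hat s|=\tau|\hat s|\le\tau|\hat s+\mu|.\tag{16}
$$

Let $X:=(1+(1-\tau)/\mu)^{1/\alpha_\star}\ge2$ and $\omega_0:=(X-1)/(X+1)$. Then $\hat a(\omega_0)=-\mu$. Moreover $\omega_0\ge e^{-4/X}$, so $\omega_0^{N+1}\ge\Lambda$.

The functions $\omega^{N+1}(\hat a+\mu)^j$, for $0\le j\le N+1$, are holomorphic in the disc and continuous on its closure. Poisson's formula at $\omega_0$ gives a probability measure $\mathsf m$ on the circle with
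$$
\int\omega^{N+1}(\hat a+\mu)^j\,d\mathsf m=\omega_0^{N+1}\mathbf 1_{\{j=0\}},\qquad0\le j\le N+1.\tag{17}
$$
By Carathéodory's theorem, we may replace $\mathsf m$ by a probability measure with at most $2N+5$ atoms that still satisfies (17). The integrands commute with conjugation and the right sides are real. We may therefore symmetrize $\mathsf m$ under conjugation, which leaves $n\le4N+10$ atoms.

The functions $x\in L^2(\mathsf m)$ with $x(\bar\omega)=\overline{x(\omega)}$ form a real Euclidean space of dimension $n$. Let $A$ and $S$ be multiplication by $\hat a+\mu$ and $\hat s+\mu$, and let $b\equiv1$. The first two properties of the lemma follow from (16). For the third, (17) gives
$$
\|\pi(A)b\|\ge\Big|\int\omega^{N+1}\pi(\hat a+\mu)\,d\mathsf m\Big|=\omega_0^{N+1}\ge\Lambda.\qquad\blacksquare
$$
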